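\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\TT}{\mathbb T}
\newcommand{\bs}{\overline\sigma_0}
\newcommand{\te}{\tilde\eta_0}
\newcommand{\tY}{\widetilde Y}
\newcommand{\ee}{\mathbf e}

\title{A short proof of the joint central limit theorem for quasi-maximum likelihood estimators with limit order book information and small residual noise}
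\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the joint central limit theorem of Clinet and Potiron for two quasi-maximum likelihood estimators, when the market microstructure noise is a parametric function of the limit order book plus a small residual. The likelihood equations express the estimation errors through two smooth Toeplitz forms, so that only a limit theorem for finitely many realized covariances is needed. Stochastic volatility, jumps, random observation times and nonlinear impact functions are all covered. The original statement is not correct in full generality, and we prove it with the necessary corrections.
\end{abstract}

\section{Introduction}

Realized volatility estimates the quadratic variation of a price well as long as that price is observed exactly. At the highest frequencies it is biased by market microstructure noise. One remedy is the quasi-maximum likelihood estimator (QMLE) of \citet{AMZ} and \citet{Xiu}, which fits a moving average to the returns. Another, due to \citet{LXZ} and \citet{Chaker}, is to model the noise as a function of limit order book variables and subtract it.

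\smallskip
\citet{CP}, hereafter CP, combine the two. They compare a QMLE that allows for a residual noise with one that does not, which extends the Hausman test of \citet{AX}. Their main result, Theorem 3.1, is the joint limit law of the two estimators when the residual variance is of order $1/n$.\footnote{Numbering and formulas of CP refer to arXiv:1709.02502, version of February 2019.}

\smallskip
As far as we know, theirs is the only proof. It starts from the closed form of the inverse covariance matrix, obtains uniform convergence of the score by a Sobolev inequality, identifies the zeros of the limit, and studies the Hessian. It then proves five martingale limit theorems, by adapting arguments from \citet{AX} and \citet{CP18}, and undoes a change of parameters by the delta method. \citet{DX} treat more general moving average noise, but without order book information.

\smallskip
Our proof has three steps. First, we bound two Toeplitz forms in the data, uniformly over smooth symbols (Lemma \ref{lem:bound}). Second, we read the estimation errors off the likelihood equations in terms of these forms (Lemma \ref{lem:lin}). This requires no inverse matrix formula, no likelihood Hessian and no prior consistency of the variance estimators. Third, we find the limit for polynomial symbols, where only finitely many lags occur (Lemma \ref{lem:clt}). Apart from basic probability and stochastic calculus, we use the representation of jumps by a Poisson measure and Lindeberg's theorem for $m$-dependent arrays.

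\smallskip
The theorem cannot be proved exactly as printed, because it is false in some of the cases it covers. Random durations change the variance, jumps can make the limit non-Gaussian, and some of the explicit formulas are inaccurate. The noise also needs a Lindeberg-type condition. We keep the model, the estimators and the rates of CP, and find the correct limit in all these cases. Remarks \ref{rem:ass} and \ref{rem:comp} and Section \ref{sec:var} document the differences.

\smallskip
Several ingredients are borrowed. The least squares form of the likelihood equations is that of \citet{Anderson}, and \citet{Xiu} used it to relate the QMLE to realized kernels. The reduction to finitely many autocovariances is classical in time series, see \citet{Hannan}. Lemma \ref{lem:rootzen} is a variant of a theorem of \citet{Rootzen}, and conditioning on Poisson jump times comes from \citet{JP98}. For realized volatility, the effect of irregular durations is known from \citet{MZ} and, with jumps, from \citet{BV}. One device that we have not met elsewhere is a shift of the information into the past, which makes it predictable without changing the law of the statistics.

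\smallskip
Section 2 describes the model, Section 3 states the theorem, and Section 4 concludes. The explicit variances and the proofs are in the Appendix.

\section{Model}

We use the setting of CP (Sections 2 and 10.1) and list only what the proof needs. The observations on $[0,T]$ are
\[
Z_{t_i}=X_{t_i}+\phi(Q_i,\theta_0)+\epsilon_i,\qquad 0\le i\le N .
\]
Here $\theta_0$ is an interior point of a convex compact set $\Theta\subset\mathbb R^d$, and $\phi$ is known and $C^2$ in $\theta$. The times, the information $Q_i$ and the noise depend on $n$, and $\Delta=T/n$.

\subsubsection*{The efficient price}
The process $X=X^c+J$ is an It\^o semimartingale for a filtration $(\cF_t)$, with $dX^c_t=b_t\,dt+\sigma_t\,dW_t$. The drift $b$ is locally bounded, $\sigma>0$ is c\`adl\`ag, and $J$ is the sum of the finitely many jumps $\Delta J_s$. We put
\[
[J]=\sum_{s\le T}\Delta J_s^2,\qquad \sigma_c^2=\frac1T\int_0^T\sigma_s^2\,ds,\qquad \bs^2=\sigma_c^2+\frac{[J]}T .
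\]

\subsubsection*{The observation times}
We have $t_0=0$ and
\[
\tau_i:=t_i-t_{i-1}=\Delta\,\alpha_{t_{i-1}}U_i .
\]
The semimartingale $\alpha>0$ is locally bounded away from $0$. The $U_i>0$ are i.i.d., independent of $\alpha$, with mean $1$ and all moments finite. They are either the same for all $n$ or drawn afresh for each $n$. Let $m_2=\E U_1^2$, $N(t)=\max\{i:t_i\le t\}$ and $N=N(T)$, and let $i(s)$ be the index with $s\in I_i:=(t_{i-1},t_i]$.

As in the proofs of CP, the $\sigma$-field $\cU$ generated by $\alpha$ and the $U_i$ is independent of the price and the information, and is included in $\cF_0$. We set $\cG=\cU\vee\sigma(X_s,s\le T)$. Note that $X^c$, $J$ and $\sigma$ are $\cG$-measurable.

\subsubsection*{The information}
Put $h_i(\theta)=\phi(Q_i,\theta)-\phi(Q_i,\theta_0)$, $\mu_i(\theta)=\phi(Q_i,\theta)-\phi(Q_{i-1},\theta)$ and $\dot\mu_i=\partial_\theta\mu_i(\theta_0)$.
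\begin{itemize}
\item[(I1)] $Q_i$ is $\cF_{t_i}$-measurable, and $(Q_i)_{i\ge0}$ is stationary given $\cG$.
\item[(I2)] Given $\cG$, the sequences $(h_i(\theta))_i$, $\theta\in\Theta$, and $(\partial_\theta h_i(\theta_0))_i$ are centered. The conditional covariances and fourth cumulants of each are non-random, free of $n$, and absolutely summable over the lags.
\item[(I3)] $\E[\sup_\theta|\partial_\theta^j\mu_1(\theta)|^2\mid\cG]=\Op(1)$ for $j=1,2$.
\item[(I4)] $\E h_0(\theta)^2>0$ for $\theta\ne\theta_0$, and $U_{\theta_0}=\E[\dot\mu_1\dot\mu_1^\top]$ is invertible.
\end{itemize}

\subsubsection*{The residual noise}
The $\epsilon_i$ are i.i.d., centered and independent of everything else, including $\cF_T$. Their variance is $a_0^2=\eta_0\Delta$ with $\eta_0\ge0$, and their fourth cumulant is $\cK\Delta^2$. We assume that $\epsilon_0/\sqrt\Delta$ converges in law to a variable $\xi$ with variance $\eta_0$ and fourth cumulant $\cK$. In particular $\epsilon_0^4/\Delta^2$ is uniformly integrable. The null hypothesis $\mathcal H_0$ is $\eta_0=0$.

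\begin{remark}\label{rem:ass}
Conditions (I1)--(I4) are taken from (2.6)--(2.14) in CP, whose statement presupposes that $U_{\theta_0}$ is invertible and whose proof uses a convex parameter set. The convergence of the noise is not written in CP. It is automatic under $\mathcal H_0$, and when $\epsilon_0/a_0$ has a fixed law. Some such condition is necessary: if $\epsilon_0/\sqrt\Delta$ has a component equal to $\pm n^{1/4}$ with probability $1/n$, the moments stay bounded but a Poisson term enters the limit.
\end{remark}

\section{Limit theory under small noise}

\subsection{The estimators}
Let $\tY(\theta)\in\mathbb R^N$ have entries $Z_{t_i}-Z_{t_{i-1}}-\mu_i(\theta)$. Let $D$ be the $N\times N$ matrix with $2$ on the diagonal, $-1$ next to it and $0$ elsewhere. Its spectrum lies in $[0,4]$. We write $x$ for the identity function on $[0,4]$, and set
\[
\ee=(1,x)^\top,\qquad v=(\sigma^2,Na^2/T)^\top,\qquad f_v=v^\top\ee .
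\]
Up to a constant, the quasi log-likelihood of CP is
\[
l_{err}(v,\theta)=-\tfrac12\log\det\Omega-\tfrac12\tY(\theta)^\top\Omega^{-1}\tY(\theta),\qquad \Omega=\tfrac TN f_v(D),
\]
and $l_{exp}$ is its restriction to $a^2=0$. The estimators $(\widehat\sigma^2_{exp},\widehat\theta_{exp})$ and $(\widehat\sigma^2_{err},\widehat\theta_{err},\widehat a^2_{err})$ are \emph{any} solutions of the respective likelihood equations such that $\widehat\sigma^2_{exp}=\Op(1)$ and $\widehat v=(\widehat\sigma^2_{err},N\widehat a^2_{err}/T)^\top$ is tight in the open cone $\{v:\min f_v>0\}$. This is what the compact parameter sets in the proof of CP provide. Such solutions exist with probability tending to one (Remark \ref{rem:exist}).

\subsection{Central limit theorem}
As in CP, let $\nu=T^{-1}\int_0^T\alpha_s^{-1}ds$, $\te=\nu\eta_0$, $\widetilde\cK=\nu^2\cK$, and
\[
\cQ_c=\nu\int_0^T\sigma_s^4\alpha_s\,ds,\qquad \cQ=\cQ_c+\nu\sum_{s\le T}\Delta J_s^2(\sigma_s^2+\sigma_{s-}^2)\alpha_s .
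\]
For a smooth function $g$ on $[0,4]$ and $k\in\mathbb Z$, define
\[
c_k(g)=\frac1\pi\int_0^\pi g(2-2\cos\lambda)\cos k\lambda\,d\lambda,\qquad \av g=c_0(g),\qquad P(g)=\sum_{k\in\mathbb Z}c_k(g)\,\E[\dot\mu_i\dot\mu_{i+k}^\top].
\]
Thus $P(g)$ is the integral of $g$ against the spectral density of $(\dot\mu_i)$, and $P(g)\ge(\min g)U_{\theta_0}$. Put $f=\bs^2+\te x$, $f_c=\sigma_c^2+\te x$ and
\[
(g_\sigma,g_a)^\top=\av{\ee\ee^\top/f^2}^{-1}\,\ee/f^2,\qquad B_n(w)=P(w)^{-1}\sum_{s\le T}\Delta J_s\sum_{k=1}^Nc_{k-i(s)}(w)\,\dot\mu_k .
\]

The limit is built from the following objects, which are independent given $\cG$. First, $\cN_0$ is standard normal. Second, $\Lambda^c$ and $\Gamma$ are centered Gaussian linear functionals, with values in $\mathbb R$ and $\mathbb R^d$, such that given $\cG$
\begin{align*}
\Var\Lambda^c(g)&=\frac{2\cQ_c}T\big\{\av{g^2}+(m_2-1)\av g^2\big\}+4\sigma_c^2\te\av{xg^2}+2\te^2\av{x^2g^2}+\widetilde\cK\av{xg}^2,\\
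\E[\Gamma(w)\Gamma(w')^\top]&=T\,P(ww'f_c).
\end{align*}
Third, for each jump time $s$ and each $k\in\mathbb Z$, $\kappa_s$ is uniform on $[0,1]$, $\cN_{s,k}$ is standard normal, and $\xi_{s,k}$ and $U_{s,k}$ are copies of $\xi$ and $U_1$, except that $U_{s,0}$ has the size-biased law $u\,\mathbb P(U_1\in du)$. Let $\sigma_{s,k}^2$ equal $\sigma_{s-}^2$ for $k<0$, $\kappa_s\sigma_{s-}^2+(1-\kappa_s)\sigma_s^2$ for $k=0$, and $\sigma_s^2$ for $k>0$. We set
\begin{equation}\label{eq:Lambda}
\Lambda(g)=\Lambda^c(g)+2\sqrt{\frac\nu T}\sum_{s\le T}\Delta J_s\sum_{k\in\mathbb Z}c_k(g)\Big\{\sigma_{s,k}\sqrt{\alpha_sU_{s,k}}\,\cN_{s,k}+\xi_{s,k}-\xi_{s,k-1}\Big\}.
\end{equation}

\begin{theorem}[Joint central limit theorem under small residual noise]\label{thm}
We have, $\cG$-stably in law,
\[
\begin{pmatrix}
N^{1/2}(\widehat\sigma^2_{exp}-\bs^2-2\te)\\
N(\widehat\theta_{exp}-\theta_0)-B_n(1)\\
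N^{1/2}(\widehat\sigma^2_{err}-\bs^2)\\
N(\widehat\theta_{err}-\theta_0)-B_n(1/f)\\
N^{3/2}(\widehat a^2_{err}-a_0^2)
\end{pmatrix}
\longrightarrow
\begin{pmatrix}
\Lambda(1)+2\te\sqrt{m_2-1}\,\cN_0\\
U_{\theta_0}^{-1}\Gamma(1)\\
\Lambda(g_\sigma)\\
P(1/f)^{-1}\Gamma(1/f)\\
T\Lambda(g_a)
\end{pmatrix}.
\]
Given $\cG$, the limit is centered, with the covariance matrix $\Sigma$ of Section \ref{sec:var}. It is mixed normal if $J=0$. It is also mixed normal if $U_i=1$, $\xi$ is Gaussian or zero, and $X$ and $\sigma$ have no common jump. Under $\mathcal H_0$, with $S=\big(\int_0^T\sigma_s^2ds\big)U_{\theta_0}^{-1}$ and $q=\cQ/T$,
\begin{equation}\label{eq:H0}
\Sigma=\begin{pmatrix}
2m_2q&0&2m_2q&0&0\\
0&S&0&S&0\\
2m_2q&0&(4+2m_2)q&0&-2Tq\\
0&S&0&S&0\\
0&0&-2Tq&0&T^2q
\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the printed statement]\label{rem:comp}
For $m_2=1$, \eqref{eq:H0} is exactly the matrix of CP. There are three differences in general.
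\begin{itemize}
\item[(i)] The printed variance does not involve $m_2$, but it must. Take $T=1$, $X=W$, $\alpha=1$, no residual noise and exponential $U_i$. Then $\widehat\sigma^2_{exp}$ is the realized volatility of $W$ up to $\Op(1/n)$. Given the times, its variance multiplied by $N$ is $2N\sum\tau_i^2\to4$, whereas the printed value is $2$.
\item[(ii)] The printed limit is always mixed normal. However, a jump multiplies individual noise variables and Brownian increments, and these are not averaged. On a regular grid with continuous $\sigma$, the first coordinate of the limit has conditional fourth cumulant $32\cK T^{-2}\sum\Delta J_s^4$.
\item[(iii)] Five entries of the printed matrix $\mathbf V$ and the two bias terms need correcting, see Section \ref{sec:var}.
\end{itemize}
\end{remark}

\begin{remark}[The Hausman test]
Under $\mathcal H_0$ we have $g_\sigma=3-x$, so that $N^{1/2}(\widehat\sigma^2_{exp}-\widehat\sigma^2_{err})\to\Lambda(x-2)$. Since $c_0(x-2)=0$, the variance is $4\cQ/T$ for every $m_2$, as in CP. This limit is mixed normal whenever $J=0$ or $U_i=1$.
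\end{remark}

\section{Conclusion}
Under small residual noise, both QMLEs are asymptotically smooth filters of realized covariances, and their joint limit follows from the case of finitely many lags. The argument relies on $f$ being bounded away from zero. We do not treat noise of fixed size, which is the subject of Theorem 4.1 in CP.

\section*{APPENDIX}

\section{Expression of the asymptotic variance terms}\label{sec:var}

Since $\E U_{s,0}=m_2$, adding the variances in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:var}
\Var(\Lambda(g)\mid\cG)=2\av{g^2f^2}+2q'\av{g^2}+\widetilde\cK\av{xg}^2+2(m_2-1)q\av g^2,\qquad q':=q-\bs^4 .
\end{equation}
Write $\bs^2=\gamma^2(1-\varphi)^2$ and $\te=\gamma^2\varphi$ with $0\le\varphi<1$. Then $f=\gamma^2|1-\varphi e^{\mathrm i\lambda}|^2$ and $c_k(1/f)=\varphi^{|k|}/\{\gamma^2(1-\varphi^2)\}$. Differentiating in the parameters shows that the coefficients of $\ee/f^2$ are combinations of $\varphi^{|k|}$ and $|k|\varphi^{|k|-1}$. By definition $\av{g_\sigma}=\av{xg_a}=1$ and $\av{xg_\sigma}=\av{g_a}=0$, whence
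\[
c_k(g_\sigma)=\varphi^{|k|}+(1-\varphi)|k|\varphi^{|k|-1},\qquad c_k(g_a)=-\tfrac12|k|\varphi^{|k|-1}.
\]
Polarizing \eqref{eq:var} and summing geometric series, we obtain for $m_2=1$
\begin{align*}
\Sigma_{11}&=2q+8\bs^2\te+12\te^2+4\widetilde\cK,\\
\Sigma_{13}&=2q-4\gamma^4\varphi^2(1-\varphi)^2,\qquad \Sigma_{15}=T(4\gamma^4\varphi+2\widetilde\cK),\\
\Sigma_{33}&=2\gamma^4(1-\varphi)^3(3+\varphi)+2q'\,\frac{3+6\varphi+8\varphi^2+2\varphi^3+\varphi^4}{(1-\varphi)(1+\varphi)^3},\\
\Sigma_{35}&=-2T\Big\{\gamma^4(1-\varphi)^2+q'\,\frac{1+\varphi+2\varphi^2}{(1-\varphi)^2(1+\varphi)^3}\Big\},\\
\Sigma_{55}&=T^2\Big\{\gamma^4(1+\varphi^2)+q'\,\frac{1+\varphi^2}{(1-\varphi^2)^3}+\widetilde\cK\Big\}.
\end{align*}
For general $m_2$, add $2(m_2-1)q$ to $\Sigma_{11}$, $\Sigma_{13}$ and $\Sigma_{33}$, and a further $4(m_2-1)\te^2$ to $\Sigma_{11}$. With $\bar P=P(1/f)$ and $f_c=f-[J]/T$, the information blocks are
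\begin{align*}
\Sigma_{22}&=S+T\te\,U_{\theta_0}^{-1}P(x)U_{\theta_0}^{-1},\qquad \Sigma_{24}=T\bar P^{-1}-[J]\,U_{\theta_0}^{-1},\\
\Sigma_{44}&=T\bar P^{-1}-[J]\,\bar P^{-1}P(1/f^2)\bar P^{-1}.
\end{align*}
The remaining blocks vanish, up to symmetry. Taking $\varphi=0$ gives \eqref{eq:H0}.

The matrix $P_{\theta_0}$ of CP is $\gamma^2\bar P$. For $m_2=1$, the entries $11$, $15$, $35$ and $44$ agree with Section 9 of CP, and so does $22$ when $P(x)=3U_{\theta_0}$. The entries $13$, $24$, $33$ and $55$ do not. As a check, for $q'=\widetilde\cK=0$ our entries $33$, $35$ and $55$ form the inverse Fisher information of the Gaussian model, as they must. Finally, $B_n(1)$ is the printed $B_{\theta_0,exp}$ with $\varphi$ set to $0$, and $B_n(1/f)$ is the printed $B_{\theta_0,err}$ divided by $1-\varphi^2$.

\section{Proofs}

\subsection{Simplification of the problem}

Limits are in probability unless stated otherwise, and we ignore events whose probability tends to zero. For a process $V$, let $\nabla V\in\mathbb R^N$ be the vector of increments $\nabla_iV=V_{t_i}-V_{t_{i-1}}$. Vectors are extended by zero outside their range of indices, and $|\cdot|$ is the Euclidean norm. We write $\dot\mu$ for the $N\times d$ matrix with rows $\dot\mu_i^\top$, and
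\[
R=\tY(\theta_0)=\nabla X+\nabla\epsilon,\qquad R^c=\nabla X^c+\nabla\epsilon .
\]
Clearly $|\nabla X^c|$, $|\nabla J|$ and $|\nabla\epsilon|$ are $\Op(1)$.

On a suitable extension of the space, the jumps of an It\^o semimartingale occur at atoms of a Poisson random measure with $\sigma$-finite intensity \citep[Theorem 2.1.2]{JP12}. As $J$ has finitely many jumps, there is an $(\cF_t)$-Poisson process whose jump times $S_1,\dots,S_r$ in $[0,T]$ include those of $J$ with probability as close to one as we wish. It suffices to argue on that event. The Poisson process is independent of $\cU$ and $W$, and $W$ remains a Brownian motion when we add it to $\cF_0$, which we do. We condition on $r$ and list the $S_p$ in random order. They are then i.i.d.\ uniform given $\cU$, so that $\alpha$ is a.s.\ continuous at each of them. Put $i_p=i(S_p)$.

In estimates that involve only $X^c$ and the times, we may assume by localization that $b$ and $\sigma$ are bounded. Then $\E[(\nabla_iX^c)^2\mid\cF_0]\le C\tau_i$.

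Finally, let $z_i$ be a fixed linear combination of coordinates of finitely many $\dot\mu_{i+k}$, or a product of two such combinations, or $(\mu_i(\theta)-\mu_i(\theta_0))^2$. By (I2), the conditional covariances of $(z_i)$ are absolutely summable. Hence, for weights $y$ that are measurable with respect to $\cG$ and the noise,
\begin{equation}\label{eq:info}
\Var\Big(\sum_iy_iz_i\Bigm|\cG,\epsilon\Big)\le C|y|^2 .
\end{equation}

\subsection{Estimates for the observation times}

\begin{lemma}\label{lem:grid}
We have $\pi_n:=\max_{i\le N+1}\tau_i=\op(n^{-3/4})$. If $F_i=F(U_{i-L},\dots,U_{i+L})\ge0$ is integrable, $\psi$ is a c\`adl\`ag process and $t\le T$, then
\begin{equation}\label{eq:lln}
\Delta\sum_{L<i\le N(t)}\psi_{t_i}F_i\to\E[F_{L+1}]\int_0^t\psi_s\alpha_s^{-1}ds .
\end{equation}
Moreover $\zeta_n:=\sqrt N(N/n-\nu)\to\nu\sqrt{m_2-1}\,\cN_0$, $\cU$-stably in law.
\end{lemma}

\begin{proof}
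Let $\beta=1/\alpha$, so that $\Delta\sum_{i\le N(t)}U_i=\sum_{i\le N(t)}\beta_{t_{i-1}}\tau_i$. The right side is bounded, so $N=\Op(n)$ by the law of large numbers. The bound on $\pi_n$ then follows from $\E U_1^4<\infty$. Consequently the right side tends to $\int_0^t\beta_sds$. The law of large numbers gives \eqref{eq:lln} for $\psi=1$, first with $F=1$ and then with any $F$. This is weak convergence of measures to an absolutely continuous limit. We may therefore integrate any c\`adl\`ag $\psi$, also with $t_i$ replaced by $t_{i-k}$ for a fixed $k$.

Next, $\int_0^{t_N}\beta_sds-\sum_{i\le N}\beta_{t_{i-1}}\tau_i=\int_0^{t_N}(t_{i(s)}-s)\,d\beta_s$. In the natural filtration of $\alpha$ enlarged by all the $U_i$, the process $\beta$ is a semimartingale and the integrand is predictable. The integrand is at most $\pi_n$, so the integral is $\op(n^{-1/2})$. Thus
\[
N-n\nu=-\sum_{i\le N}(U_i-1)+\op(\sqrt n).
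\]
Given $\alpha$, Kolmogorov's inequality lets us replace $N$ by $n\nu$ in the sum, and the central limit theorem applies. The convergence is stable because conditioning on finitely many $U_i$ does not affect the limit.
\end{proof}

In particular $\sum_{i\le N+1}\tau_i^j=\Op(n^{1-j})$ for $j=2,3$. Also, the least distance $\ell_n$ between two of the indices $0,i_1,\dots,i_r,N+1$ satisfies $1/\ell_n=\Op(1/n)$.

\subsection{Estimates for the Toeplitz forms}

Let $\|g\|=\sum_k(1+|k|)^3|c_k(g)|$ and $\TT(g)=(c_{i-j}(g))_{1\le i,j\le N}$. Put $v_n=(\bs^2,\eta_0N/n)^\top$, which tends to $(\bs^2,\te)^\top$. The two forms are
\[
\Lambda_n(g)=\sqrt N\big\{T^{-1}R^\top\TT(g)R-\av{gf_{v_n}}\big\},\qquad \Gamma_n(g)=\dot\mu^\top\TT(g)R^c .
\]
By It\^o's formula,
\begin{equation}\label{eq:ito}
(\nabla X^c)^\top\TT(g)\nabla X^c=\av g\int_0^{t_N}\sigma_t^2dt+2\int_0^TK_t\,dX^c_t,
\end{equation}
where $K_t=c_0(g)(X^c_t-X^c_{t_{i-1}})+\sum_{k\ge1}c_k(g)\nabla_{i-k}X^c$ on $I_i$ for $i\le N$, and $K_t=0$ after $t_N$.

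\begin{lemma}\label{lem:bound}
The following hold uniformly over $\|g\|\le1$.
\begin{itemize}
\item[(a)] $\tr g(D)=N\av g+O(1)$. Moreover $\sqrt N R^\top\{g(D)-\TT(g)\}R$ and $\dot\mu^\top\{g(D)-\TT(g)\}R$ are $\op(1)$.
\item[(b)] $\Lambda_n(g)$, $\Gamma_n(g)$ and $\dot\mu^\top\TT(g)\nabla J$ are $\Op(1)$.
\item[(c)] $N^{-1}\dot\mu^\top g(D)\dot\mu=P(g)+\op(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p_k$ be the polynomial of degree $k$ with $p_k(2-2\cos\lambda)=\cos k\lambda$. Since $g=\sum_{k\in\mathbb Z}c_k(g)p_{|k|}$, it suffices to treat $g=p_k$, and we may lose a factor $(1+k)^3$. Write $z_{n,k}=O^*(r_n)$ if $\sup_k(1+k)^{-3}|z_{n,k}|=\Op(r_n)$. By summing over $k$, this holds whenever a conditional mean of $|z_{n,k}|$ is at most $(1+k)\Op(r_n)$, with the last factor free of $k$.

(a) The entries of $p_k(D)$ are weighted counts of nearest-neighbour walks of length at most $k$ in $\{1,\dots,N\}$. Those of $\TT(p_k)$ are the same counts in $\mathbb Z$. The two matrices therefore differ only where both indices lie in $E_k=\{i\le k\}\cup\{i>N-k\}$, and both have operator norm at most $1$. Their traces thus differ by at most $4k$, and
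\[
|y^\top\{p_k(D)-\TT(p_k)\}z|\le2|y|_k|z|_k,\qquad |y|_k^2:=\sum_{i\in E_k}y_i^2 .
\]
The conditional means of $|R^c|_k^2$ and $|\dot\mu|_k^2$ are at most $Ck(\pi_n+1/n)$ and $Ck$. Also $|\nabla J|_k^2\le[J]k/\ell_n$, because it vanishes for $k<\ell_n$. Hence $|R|_k^2=O^*(n^{-3/4})$ and $|\dot\mu|_k^2=O^*(1)$, which proves (a).

(b) The last two bounds follow from \eqref{eq:info}. For $\Lambda_n$, we split $R^\top\TT(p_k)R=\sum_iR_iR_{i-k}$ according to $R=\nabla X^c+\nabla J+\nabla\epsilon$.
\begin{itemize}
\item In \eqref{eq:ito}, $\E[(\int K\,dX^c)^2\mid\cF_0]\le C\sum\tau_i^2=\Op(1/n)$, and $\int_{t_N}^T\sigma_t^2dt=\Op(\pi_n)$.
\item $\sum_i\nabla_iJ\,\nabla_{i-k}J$ equals $[J]$ for $k=0$, and is bounded by $[J]k/\ell_n$ otherwise.
\item The square of $\sum_i\nabla_iJ\,\nabla_{i\pm k}X^c$ is at most $[J]\sum_p(\nabla_{i_p\pm k}X^c)^2$. As the $S_p$ are uniform, the last sum has $\cU$-conditional mean at most $Cr\sum_{i\le N+1}\tau_i^2=\Op(1/n)$.
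\item Given $\cG$, $\sum_i\nabla_iX\,\nabla_{i\pm k}\epsilon$ is centered, with variance at most $4a_0^2|\nabla X|^2=\Op(1/n)$.
\item Given $\cG$, $\sum_i\nabla_i\epsilon\,\nabla_{i-k}\epsilon$ has mean $Na_0^2\av{xp_k}+O(1/n)$ and variance at most $CN/n^2$.
\end{itemize}
The main terms add up to $T\av{p_kf_{v_n}}$, and the errors are $O^*(n^{-1/2})$.

(c) For fixed $k$, use \eqref{eq:info} and $|\dot\mu|_k=\Op(1)$. Large $k$ are negligible, because both sides are bounded uniformly in $k$ by $N^{-1}|\dot\mu|^2+C$.
\end{proof}

\subsection{Expansion of the estimators}

\begin{lemma}\label{lem:lin}
Up to $\op(1)$ terms,
\begin{gather*}
\sqrt N(\widehat\sigma^2_{exp}-\av{f_{v_n}})=\Lambda_n(1),\qquad \sqrt N(\widehat v-v_n)=(\Lambda_n(g_\sigma),\Lambda_n(g_a))^\top,\\
N(\widehat\theta-\theta_0)-B_n(w)=P(w)^{-1}\Gamma_n(w)\quad\text{for }(\widehat\theta,w)=(\widehat\theta_{exp},1)\text{ and }(\widehat\theta_{err},1/f).
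\end{gather*}
\end{lemma}

\begin{proof}
Let $\widehat\theta$ be either estimator, and let $\widehat w=1$ or $1/f_{\widehat v}$ accordingly. Put $\delta=\widehat\theta-\theta_0$ and $\tY=\tY(\widehat\theta)$. The likelihood equation for $\theta$ is $\partial_\theta\mu(\widehat\theta)^\top\widehat w(D)\tY=0$. The other equations are, in the two cases,
\begin{equation}\label{eq:score}
T^{-1}|\tY|^2=\widehat\sigma^2_{exp},\qquad T^{-1}\tY^\top(\ee/f_{\widehat v}^2)(D)\tY=N^{-1}\tr(\ee/f_{\widehat v})(D).
\end{equation}
The functions $1/f_v$ and $\ee/f_v^2$ depend continuously on $v$ for $\|\cdot\|$. By tightness, Lemma \ref{lem:bound} therefore applies to them at $v=\widehat v$.

\textbf{Step 1: $\delta\to0$.} Multiplying the second equation in \eqref{eq:score} by $\widehat v^\top$ gives $\tY^\top f_{\widehat v}(D)^{-1}\tY=T$. In both cases, then, $|\tY|=\Op(1)$, and so $|\mu(\widehat\theta)-\mu(\theta_0)|=|R-\tY|=\Op(1)$.

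By (I3), the function $N^{-1/2}|\mu(\theta)-\mu(\theta_0)|$ has Lipschitz constant $\Op(1)$. By \eqref{eq:info} it converges pointwise, hence uniformly, to the $L^2$ norm of $h_1(\theta)-h_0(\theta)$. If this norm vanishes, $h_i(\theta)$ is constant in $i$. Summability of the covariances then forces $h_i(\theta)=0$, so that $\theta=\theta_0$ by (I4). The limit is continuous and $\Theta$ is compact, so $\delta\to0$.

\textbf{Step 2: $\delta=\Op(1/n)$.} By (I3) and Taylor's formula, in Euclidean norm,
\[
\tY=R-\dot\mu\delta+\Op(\sqrt n|\delta|^2),\qquad \partial_\theta\mu(\widehat\theta)=\dot\mu+\Op(\sqrt n|\delta|).
\]
The Cauchy--Schwarz inequality turns the equation for $\theta$ into
\[
\dot\mu^\top\widehat w(D)\dot\mu\,\delta=\dot\mu^\top\widehat w(D)R+\Op(n|\delta|^2+\sqrt n|\delta|).
\]
The remainder is $\op(n|\delta|)$. By Lemma \ref{lem:bound},
\begin{equation}\label{eq:theta}
\{P(\widehat w)+\op(1)\}\,N\delta=\Gamma_n(\widehat w)+\dot\mu^\top\TT(\widehat w)\nabla J+\op(1).
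\end{equation}
The right side is $\Op(1)$ and $P(\widehat w)\ge(\min\widehat w)U_{\theta_0}$, so $\delta=\Op(1/n)$.

Substituting this in the expansion of $\tY$ gives $\tY^\top g(D)\tY=R^\top g(D)R+\Op(1/n)$, again by Lemma \ref{lem:bound}. Thus, uniformly over $\|g\|\le1$,
\begin{equation}\label{eq:plug}
T^{-1}\tY^\top g(D)\tY=\av{gf_{v_n}}+N^{-1/2}\{\Lambda_n(g)+\op(1)\}.
\end{equation}

\textbf{Step 3: the variance parameters.} Taking $g=1$ in \eqref{eq:plug} proves the first claim. Next let $G(v)=\av{\ee\ee^\top/f_v^2}$, which is continuous and positive definite. For all $v$ and $v'$ we have $\av{\ee f_{v'}/f_v^2}=G(v)v'$. In the second equation of \eqref{eq:score}, the left side is therefore $G(\widehat v)v_n+N^{-1/2}\{\Lambda_n(\ee/f_{\widehat v}^2)+\op(1)\}$. The right side is $G(\widehat v)\widehat v+\Op(1/n)$. Hence
\[
\sqrt N(\widehat v-v_n)=G(\widehat v)^{-1}\Lambda_n(\ee/f_{\widehat v}^2)+\op(1).
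\]
This is $\Op(1)$, so $\widehat v\to(\bs^2,\te)^\top$. By Lemma \ref{lem:bound}(b) we may now replace $f_{\widehat v}$ by $f$, both here and in \eqref{eq:theta}. This proves the other claims.
\end{proof}

\begin{remark}[Existence]\label{rem:exist}
Maximize $l_{err}$ over $\mathcal V\times\Theta$, where $\mathcal V$ is a compact neighbourhood of $(\bs^2,\te)$ in the cone. Comparison with $\theta_0$ gives $|\tY|=\Op(1)$, so $\widehat\theta$ is consistent and interior, and \eqref{eq:plug} holds. Up to an additive constant, $-2l_{err}(v,\widehat\theta)/N$ then tends uniformly to $\av{\log f_v+f/f_v}$, which is minimal only at $f_v=f$. The maximizer is thus interior and solves the likelihood equations. The same argument applies to $l_{exp}$.
\end{remark}

\subsection{Limit of the Toeplitz forms}

\begin{lemma}\label{lem:rootzen}
Let $H^n$ be predictable, with $\int_0^T(H^n_t)^2dt=\Op(1)$, $\int_0^tH^n_sds\to0$ for each $t$, and $\int_0^T(H^n_t\sigma_t)^2dt\to V$. For bounded $\cF_T$-measurable $\Psi$ and uniformly bounded $\cF_0$-measurable $\Psi_n$, we have
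\[
\E\Big[\Psi\Psi_n\Big(e^{\mathrm i\int_0^TH^n_tdX^c_t}-e^{-V/2}\Big)\Big]\to0 .
\]
\end{lemma}

\begin{proof}
Approximation by step functions gives $\sup_t|\int_0^tH^n_s\psi_sds|\to0$ for every random $\psi\in L^2[0,T]$. Taking $\psi=b$ removes the drift. Let $M=\int\widetilde H\,dW$ be the martingale $\int H^n\sigma\,dW$ stopped when its bracket reaches a constant $c$. Taking $\psi=\sigma$ shows that $\int_s^t\widetilde H_udu\to0$, and this integral is bounded by $\sqrt{cT}$.

The process $\mathcal E=\exp(\mathrm iM+[M]/2)$ is a bounded martingale with $d\mathcal E=\mathrm i\mathcal E\widetilde H\,dW$. For $s<t$ and bounded $\cF_s$-measurable $\Psi'$,
\[
\E[\Psi'(W_t-W_s)\Psi_n(\mathcal E_T-1)]=\mathrm i\,\E\Big[\Psi'\Psi_n\int_s^t\mathcal E_u\widetilde H_udu\Big]=\mathrm i\,\E\Big[\Psi'\Psi_n\mathcal E_T\int_s^t\widetilde H_udu\Big]\to0 .
\]
The bounded variables $\Psi_n(\mathcal E_T-1)$ are stochastic integrals with respect to $W$. They lie in the closed span of the variables $\Psi'(W_t-W_s)$, so they tend to $0$ weakly in $L^2$. Test them against $\Psi e^{-V/2}1_{\{V<c\}}$. On $\{V<c\}$ we have $e^{-V/2}\mathcal E_T-e^{\mathrm i\int H^ndX^c}\to0$, and it remains to let $c\to\infty$.
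\end{proof}

\begin{lemma}\label{lem:clt}
Jointly for finitely many polynomials $g$ and $w$, and jointly with the convergence of $\zeta_n$, we have $(\Lambda_n(g),\Gamma_n(w))\to(\Lambda(g),\Gamma(w))$, $\cG$-stably in law.
\end{lemma}

\begin{proof}
By linearity and the Cram\'er--Wold device, it suffices to treat $\Lambda_n(g)+u^\top R^c$ jointly with $\zeta_n$. Here $u=\sum_j\TT(w_j)\dot\mu^{(j)}$, the $\dot\mu^{(j)}$ are the columns of $\dot\mu$, and $g,w_1,\dots,w_d$ have degree at most $L$. Write $c_k=c_k(g)$. For $L<i\le N-L$, the entry $u_i$ is a fixed function of $Q_{i-L-1},\dots,Q_{i+L}$. Let $\varrho_0=\E u_i^2$ and $\varrho_1=\E(u_{i+1}-u_i)^2$ for these stationary entries. Filtering by $w$ multiplies the spectral density by $w^2$, and differencing multiplies it by $x$. Hence the variance of $\sum_j\Gamma^{(j)}(w_j)$ is $T(\sigma_c^2\varrho_0+\te\varrho_1)$.

\textbf{Step 1: shifting the information.} Dropping the first $2L+1$ and the last $L$ terms of $u^\top R^c$ costs $\op(1)$. Put $\bar u_i=u_{i-L-1}$ for the remaining indices, and $\bar u_i=0$ otherwise. The variables $\Lambda_n(g)$, $R^c$ and $\zeta_n$ are measurable with respect to $\cG$ and the noise. By (I1), replacing $u$ by $\bar u$ therefore leaves the joint law given $\cG$ unchanged. The gain is that $\bar u_i$ is $\cF_{t_{i-1}}$-measurable.

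Now use \eqref{eq:ito}, summation by parts, and $c_k(xg)=2c_k-c_{k-1}-c_{k+1}$. We get
\begin{equation}\label{eq:dec}
\Lambda_n(g)+\bar u^\top R^c=A_n+\int_0^TH_t\,dX^c_t+\frac{2\sqrt N}T\sum_p\Delta J_{S_p}\sum_{|k|\le L}c_kR^c_{i_p+k}+\op(1),
\end{equation}
where $H_t=2T^{-1}\sqrt NK_t+\bar u_{i(t)}$ and, with $y=2T^{-1}\sqrt N\,\TT(g)\nabla X^c+\bar u$,
\[
A_n=\sum_{i=0}^N\Big\{(y_i-y_{i+1})\epsilon_i+\frac{\sqrt N}T\Big(\av{xg}(\epsilon_i^2-a_0^2)+2\sum_{k=1}^{L+1}c_k(xg)\epsilon_i\epsilon_{i-k}\Big)\Big\}.
\]
We integrate out the noise, the Brownian motion and the times, in this order.

\textbf{Step 2: the noise.} We use the theorem of \citet{Orey}, see also \citet[Theorem 1.1]{Janson}. If a centered $m$-dependent array, with $m$ fixed, satisfies Lindeberg's condition and the variance of its row sums tends to $V$, then the row sums tend in law to $\cN(0,V)$.

Given $\cF_T$, the summands of $A_n$ are centered, uncorrelated and $(L+1)$-dependent. The third moment of the noise drops out of the variance, because $\sum_i(y_i-y_{i+1})=0$. The sum $\sum_i(y_i-y_{i+1})^2$ is a combination of finitely many lagged products. Those of $\nabla X^c$ are given by \eqref{eq:ito}, whose stochastic integral tends to $0$, and the others by \eqref{eq:info}. It follows that
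\[
\Var(A_n\mid\cF_T)\to V_1:=4\sigma_c^2\te\av{xg^2}+T\te\varrho_1+2\te^2\av{x^2g^2}+\widetilde\cK\av{xg}^2 .
\]
We have $|y|^2=\Op(n)$. Also $\max|y_i|=\op(\sqrt n)$, since $X^c$ is continuous and the $\bar u_i$ have bounded fourth moments. With the uniform integrability of $\epsilon_0^4/\Delta^2$, this gives Lindeberg's condition.

Applying the theorem along almost surely convergent subsequences, we see that the law of $A_n$ given $\cF_T$ tends to $\cN(0,V_1)$. Only boundedly many summands involve the variables $\epsilon_{i_p+k}/\sqrt\Delta$, $|k|\le L+1$, and deleting them costs $\op(1)$. These variables thus converge jointly with $A_n$ to independent copies of $\xi$.

\textbf{Step 3: the Brownian motion.} We check the conditions of Lemma \ref{lem:rootzen} for $H$. Define $K^W$ as $K$, with $W$ in place of $X^c$. Given $\cF_0$, each of the sequences $\int_{I_i}K^W_sds$ and $\int_{I_i}(K^W_s)^2ds$ is $L$-dependent. Their variances are $O(\pi_n^3)$ and $O(\pi_n^4)$. Their means are $0$ and $c_0^2\tau_i^2/2+\sum_{1\le k<i}c_k^2\tau_i\tau_{i-k}$. By Chebyshev's inequality and Lemma \ref{lem:grid},
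\[
\sqrt N\int_0^tK^W_sds\to0,\qquad N\int_0^t(K^W_s)^2ds\to\omega\int_0^t\alpha_sds,\qquad \omega:=\frac{\nu T}2\big\{\av{g^2}+(m_2-1)\av g^2\big\}.
\]
For $s\in I_i$ let $s'=t_{(i-L-1)\vee0}$. Then
\[
\E[(K_s-\sigma_{s'}K^W_s)^2\mid\cF_0]\le C(s-s')\,\E\Big[s-s'+\sup_{s'\le t\le s}(\sigma_t-\sigma_{s'})^2\Bigm|\cF_0\Big].
\]
The last bracket is bounded, and it tends to $0$ at continuity points of $\sigma$. Also $N^2\int_0^T(s-s')^2ds=\Op(1)$. By Cauchy--Schwarz, $N\int_0^T(K_s-\sigma_{s'}K^W_s)^2ds\to0$. As $\sigma$ is c\`adl\`ag, we conclude that $\sqrt N\int_0^tK_sds\to0$ and $N\int_0^tK_s^2ds\to\omega\int_0^t\sigma_s^2\alpha_sds$.

For the terms in $\bar u$, apply \eqref{eq:info} with the weights $\int_{I_i\cap[0,t]}\psi_sds$, where $\psi=1$ or $\psi=\sqrt NK$. Their sum of squares is at most $\pi_n\int_0^T\psi_s^2ds\to0$. Hence $\int_0^t\bar u_{i(s)}ds\to0$, $\sqrt N\int_0^tK_s\bar u_{i(s)}ds\to0$ and $\int_0^t\bar u_{i(s)}^2ds\to\varrho_0t$.

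Altogether, $\int_0^tH_sds\to0$, and $\int_0^tH_s^2ds$ has an absolutely continuous limit. Integrating $\sigma^2$ against it gives
\[
\int_0^TH_t^2\sigma_t^2dt\to V_2:=\frac{2\cQ_c}T\big\{\av{g^2}+(m_2-1)\av g^2\big\}+T\sigma_c^2\varrho_0 .
\]

Now consider the finitely many disjoint intervals $I$ consisting of the $I_{i_p+k}$, $0<|k|\le L$, and of the two parts into which $S_p$ cuts $I_{i_p}$. They are $\cF_0$-measurable. We have $|I|^{-1}\int_I\sigma_t^2dt\to\sigma^2_{S_p\pm}$, according to the side of $S_p$ on which $I$ lies. Also $\int_IH_t^2dt\to0$, because the monotone functions $\int_0^tH_s^2ds$ converge uniformly. Lemma \ref{lem:rootzen} therefore applies to every linear combination of $H$ and the functions $|I|^{-1/2}1_I$, and the cross terms vanish.

Thus $\int_0^TH_tdX^c_t$ and the variables $|I|^{-1/2}\int_IdX^c_t$ converge $\cF_T$-stably to conditionally independent centered normals, with variances $V_2$ and $\sigma^2_{S_p\pm}$. Thanks to the factor $\Psi_n$, this holds jointly with any stably convergent $\cF_0$-measurable sequence.

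\textbf{Step 4: the times.} Let $\chi_p$ consist of $(U_{i_p+k})_{|k|\le L}$ and $(S_p-t_{i_p-1})/\tau_{i_p}$. For nonnegative bounded continuous $\psi$ and $F$, the uniform law of $S_p$ and \eqref{eq:lln} give
\begin{align*}
\E[\psi(S_p)F(\chi_p)\mid\cU]&=\frac\Delta T\sum_{L<i\le N}\psi(t_i)\alpha_{t_{i-1}}U_i\int_0^1F(U_{i-L},\dots,U_{i+L},\kappa)\,d\kappa+\op(1)\\
&\to\E[\psi(S_p)]\;\E\Big[U_{L+1}\int_0^1F(U_1,\dots,U_{2L+1},\kappa)\,d\kappa\Big].
\end{align*}
The pairs $(S_p,\chi_p)$ are independent given $\cU$, and $\zeta_n$ is $\cU$-measurable. So $\zeta_n$ and the $\chi_p$ converge stably to independent limits, those of the $\chi_p$ being the variables $U_{s,k}$ and $\kappa_s$ in \eqref{eq:Lambda}. This holds with respect to $\cU\vee\sigma(S_1,\dots,S_r)$, and hence with respect to $\cF_T$, as one sees by conditioning the test variable.

Steps 2--4, applied in turn to the joint characteristic function, give the joint stable convergence of all the variables involved. In particular $R^c_{i_p+k}/\sqrt\Delta$ tends to the expression in braces in \eqref{eq:Lambda}. Finally $N\Delta\to\nu T$, and $V_1+V_2=\Var\Lambda^c(g)+T(\sigma_c^2\varrho_0+\te\varrho_1)$. The lemma now follows from \eqref{eq:dec}.
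\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Let $g$ be one of the $\cG$-measurable functions $1$, $g_\sigma$, $g_a$, $1/f$, and put $g^L=\sum_{|k|\le L}c_k(g)p_{|k|}$. Lemma \ref{lem:clt} extends to the $g^L$, because the convergence is stable and their coefficients are $\cG$-measurable. By Lemma \ref{lem:bound}(b), replacing $g$ by $g^L$ changes $\Lambda_n$ and $\Gamma_n$ by at most $\Op(1)\|g-g^L\|$, where the first factor is free of $L$. Moreover $\|g-g^L\|\to0$ as $L\to\infty$, and the limits $\Lambda(g^L)$ and $\Gamma(g^L)$ converge to $\Lambda(g)$ and $\Gamma(g)$ in conditional mean square. So Lemma \ref{lem:clt} holds for the four functions themselves.

It remains to apply Lemma \ref{lem:lin}, noting that
\[
\sqrt N\big(\av{f_{v_n}}-\bs^2-2\te\big)=2\eta_0\zeta_n,\qquad N^{3/2}(\widehat a^2_{err}-a_0^2)=T\sqrt N\,(\widehat v-v_n)_2 .
\]
The covariance was computed in Section \ref{sec:var}. In the two cases named in the theorem, the sum over jumps in \eqref{eq:Lambda} is either absent or Gaussian given $\cG$. \qed

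\end{document}
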